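\documentclass[a4paper,UKenglish]{lipics-v2021}

\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\coNP}{\ensuremath{\mathrm{co\mbox{-}NP}}}
\newcommand{\Pspace}{\ensuremath{\mathrm{Pspace}}}
\newcommand{\Both}{\ensuremath{\mathrm{pr}(\NP)\cap\mathrm{pr}(\coNP)}}
\newcommand{\MC}{\ensuremath{\mathrm{MC}}}
\newcommand{\PMC}{\ensuremath{\mathrm{PMC}}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\pQ}{\mathsf{Q}}
\nolinenumbers

\title{Promise model-checking of positive equality-free logic: a dichotomy over arbitrary domains}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Promise model-checking over arbitrary domains}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
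\maketitle

\begin{abstract}
Fix structures $\sA$ and $\sB$, over a finite relational signature, such that every positive equality-free sentence true on $\sA$ is true on $\sB$. The promise model-checking problem asks to tell the sentences that are true on $\sA$ from those that are false on $\sB$. We prove that this problem is either in Logspace or NP-hard under Turing reductions, with no further assumption on the two structures. This dichotomy was known for $\sA=\sB$. The proof builds, from a propositional formula, a polynomial-size substitute for an ultrafilter, and uses it to simulate each quantifier.

We also give sufficient conditions for many-one hardness for NP, co-NP and Pspace. Our lower bounds are tight when each of $\sA$ and $\sB$ is finite, a temporal language or a first-order reduct of the Random Graph, and there they yield a classification into five classes. Finally, we exhibit a problem in Logspace for which every structure sandwiched between $\sA$ and $\sB$, finite or infinite, has an NP-hard or co-NP-hard model-checking problem.
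\end{abstract}

\section{Introduction}

Each fragment of first-order logic gives rise to a family of model-checking problems, in which a structure is fixed and a sentence is the input. The fragment $\{\exists,\wedge\}$ gives the constraint satisfaction problem (CSP). Over arbitrary domains the CSP has no dichotomy, since every decision problem is polynomial-time Turing equivalent to some CSP \cite{BG08}. Matters change once disjunction is allowed. Bodirsky, Hermann and Richoux \cite{BHR13} showed that model-checking $\{\exists,\wedge,\vee\}$ on any structure of finite relational signature is in Logspace or is \NP-hard.

Our subject is \emph{positive equality-free} logic, $\{\forall,\exists,\wedge,\vee\}$. On finite structures, Madelaine and Martin \cite{MM18} proved a tetrachotomy between Logspace, \NP-complete, \coNP-complete and \Pspace-complete. Bodirsky, Kozik, Madelaine, Martin and Wrona \cite{BKMMW24} then found a direct argument, based on sentences that \emph{break} $\wedge$ or $\vee$. It shows that on every structure of finite relational signature the problem is in Logspace or is \NP-hard under Turing reductions.

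The promise version, $\PMC(\sA,\sB)$, is due to Asimi, Barto and Butti \cite{ABB22}. One must accept the sentences that are true on $\sA$ and reject those that are false on $\sB$. For finite structures they obtained a partial classification in terms of surjective multi-homomorphisms. It has two gaps: some problems were placed in both \NP\ and \coNP\ with no lower bound, and others were shown to be hard for both with \Pspace-hardness left open. The appendix of \cite{BKMMW24} settles further cases, in which one sentence breaks a connective on both structures at once.

In this paper we prove that the dichotomy over arbitrary domains survives the promise. For all $\sA$ and $\sB$ of finite relational signature for which the problem makes sense, $\PMC(\sA,\sB)$ is in Logspace or is \NP-hard under Turing reductions (Theorem~\ref{thm:main}). The structures need not be countable, homogeneous or decidable. The borderline is the existence of what we call a \emph{break}: finitely many sentences true on $\sA$ and finitely many false on $\sB$, all with the same prefix, such that the conjunction of the former matrices implies the disjunction of the latter. The same dichotomy holds for separating the provable from the refutable positive equality-free sentences of any consistent theory in a finite relational signature (Corollary~\ref{cor:theories}).

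Let us explain why a new method is needed. If $\sA=\sB$, one asks whether the quantified conjunction in a break is true, and according to the answer either $\vee$ or $\wedge$ is broken. This hands one of the two players a gadget for choosing a bit. Under a promise, the quantified conjunction may be false on $\sA$ and true on $\sB$, and then neither player need have such a gadget. On finite structures one can turn to multi-homomorphisms, because a single formula can list the whole domain. On infinite structures this is not available, and a break may have many quantifier alternations.

Instead, we turn a propositional formula into a family of \emph{large} subsets of a set of polynomial size. If the formula is satisfiable, the set splits into polynomially many large parts. If it is not, then every colouring with few colours has a class whose complement is not large, as for an ultrafilter. We replace each quantifier of the break by a block of variables indexed by such a set, and push the resulting quantifiers down to the atoms. The first property lets one player run all her strategies against all earlier moves. The second extracts a single outcome from her opponent's replies. The large sets are built in the style of the Baby PCP Theorem of Barto and Kozik \cite{BK22}.

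We go on to show that special forms of break give many-one hardness for \NP, \coNP\ or \Pspace, again over arbitrary domains (Theorem~\ref{thm:lower}). These bounds are tight when each structure is finite, or is a first-order reduct of $(\mathbb{Q};<)$ or of a random structure such as the Random Graph (Theorem~\ref{thm:five}). Five classes appear, the additional one being the promise version of $\NP\cap\coNP$. As special cases, this closes the two gaps in \cite{ABB22} and classifies the reducts of the Random Graph left open in \cite{BKMMW24}.

The usual way to solve a promise problem is to solve a tractable non-promise problem that is \emph{sandwiched} between its two sides \cite{BG19}. For promise CSPs, finite sandwiches are known not to suffice unless $\mathrm{P}=\NP$ \cite{BBKO21}. For our logic, infinite ones do not suffice either. We give two reducts of the random oriented graph whose promise problem is in Logspace, although every sandwich is \NP-hard or \coNP-hard (Theorem~\ref{thm:sandwich}).

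Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:hardness} proves the dichotomy and the further lower bounds. Section~\ref{sec:upper} gives the matching upper bounds, and Section~\ref{sec:sandwich} treats sandwiches. We end with some remarks.

\section{Preliminaries}
\label{sec:prelims}

We write $[k]$ for $\{1,\ldots,k\}$. Structures have a non-empty domain and a finite relational signature with positive arities. Unless we say otherwise, formulas are positive equality-free. Equality may of course be one of the relations.

A \emph{prefix} is a string $\pQ=Q_1z_1\ldots Q_mz_m$ of quantifiers on distinct variables, and $\At(\pQ)$ is the finite set of atoms in these variables. A \emph{matrix} over $\pQ$ is a monotone propositional formula over $\At(\pQ)$. For convenience we admit the constants true and false. A set $D\subseteq\At(\pQ)$ \emph{satisfies} a matrix if the matrix holds when exactly the atoms of $D$ are made true.

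We use the Hintikka game, in which Existential (she) and Universal (he) evaluate their variables in prefix order. A \emph{play} is thus a sequence of elements, each marked $\exists$ or $\forall$. Its marks determine its prefix, and its \emph{outcome} is the set of atoms that it makes true. The sentence $\pQ\,\theta$ is true iff Existential can force an outcome that satisfies $\theta$. Otherwise Universal can force one that does not.

A \emph{template} is a pair $(\sA,\sB)$ of structures over the same signature such that each sentence true on $\sA$ is true on $\sB$. The yes-instances of $\PMC(\sA,\sB)$ are the sentences true on $\sA$, and its no-instances are those false on $\sB$. We write $\MC(\sB)$ for $\PMC(\sB,\sB)$.

A \emph{separator} of a promise problem is a language that contains every yes-instance and no no-instance. The problem belongs to a complexity class if some separator does. The class $\Both$ consists of the problems that have a separator in \NP\ and a possibly different separator in \coNP. Reductions are polynomial-time many-one unless stated otherwise. A problem is \NP-hard under Turing reductions if each of its separators is.

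The input to the problem xSAT is a pair $(\gamma^\exists,\gamma^\forall)$ of 3-CNF formulas. It is a yes-instance if $\gamma^\exists$ is satisfiable and $\gamma^\forall$ is not. It is a no-instance if $\gamma^\forall$ is satisfiable and $\gamma^\exists$ is not.

\begin{lemma}[cf.\ \cite{ESY84}]
\label{lem:xsat}
xSAT is complete for $\Both$, and it is \NP-hard under Turing reductions.
\end{lemma}
\begin{proof}
Satisfiability of $\gamma^\exists$ and unsatisfiability of $\gamma^\forall$ give the two separators. For hardness, apply the Cook--Levin theorem to the \NP\ separator of a given problem and to the complement of its \coNP\ separator.

To decide whether $\gamma$ is satisfiable, fix its variables $w$ one at a time. Put $w:=1$ if the separator accepts $(\gamma[w:=1],\gamma[w:=0])$, and $w:=0$ otherwise. Each step preserves satisfiability, so it remains only to test the final assignment.
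\end{proof}

\subsection{The principle of duality}

Let $\overline{\sB}$ be $\sB$ with every relation complemented. The \emph{dual} $\overline{\phi}$ of a formula $\phi$ is obtained by exchanging $\forall$ with $\exists$, $\wedge$ with $\vee$, and true with false. A sentence $\phi$ is false on $\sB$ iff $\overline{\phi}$ is true on $\overline{\sB}$. Hence, if $(\sA,\sB)$ is a template, then so is $(\overline{\sB},\overline{\sA})$, and dualisation maps the yes-instances of either problem to the no-instances of the other \cite{MM18,ABB22}.

\section{Hardness}
\label{sec:hardness}

A \emph{break} of a template $(\sA,\sB)$ consists of a prefix $\pQ$ and matrices $\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q$ over $\pQ$, where $p,q\geq1$, such that
\begin{itemize}
\item each $\pQ\,\alpha_i$ is true on $\sA$;
\item each $\pQ\,\beta_j$ is false on $\sB$;
\item $(\alpha_1\wedge\cdots\wedge\alpha_p)\rightarrow(\beta_1\vee\cdots\vee\beta_q)$ is a propositional tautology.
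\end{itemize}
It is an \emph{$\wedge$-break} if $q=1$ and a \emph{$\vee$-break} if $p=1$. Duality exchanges these two kinds.

When $\sA=\sB$, any break yields one of the two special kinds. It yields a $\vee$-break if $\pQ\bigwedge_i\alpha_i$ is true, and an $\wedge$-break if it is false. These are the notions of \cite{BKMMW24}, with several conjuncts or disjuncts in place of two. Under a promise there is a third possibility.

\begin{example}
\label{ex:mixed}
We define three structures on $B=\{0,1,2,3\}$, with binary relations $P_i$ and $N_i$ for $i\in\{0,1\}$.
\[
\begin{array}{lll}
\sA: & P_i=\{(2,i)\}, & N_i=\{2\}\times(B\setminus\{i\}),\\
\sC_1: & P_i=\{(2,i)\}, & N_i=\{2\}\times B,\\
\sC_2: & P_i=\{3\}\times B, & N_i=\{3\}\times(B\setminus\{i\}).
\end{array}
\]
Let the relations of $\sB$ be the unions of those of $\sC_1$ and $\sC_2$. There are bijective homomorphisms $\sA\to\sC_1\to\sB$ and $\sA\to\sC_2\to\sB$, and these preserve our sentences. The prefix $\exists c\,\exists y\,\forall x$, with
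\[
\alpha_i=P_i(c,y)\wedge(N_0(c,x)\vee N_1(c,x)),\qquad
\beta_i=P_0(c,y)\wedge P_1(c,y)\wedge N_i(c,x)
\]
for $i\in\{0,1\}$, is a break of $(\sA,\sB)$. On $\sC_1$, Universal refutes every false sentence by always playing $3$, so there is no $\vee$-break. On $\sC_2$, Existential verifies every true sentence by always playing $3$, so there is no $\wedge$-break.
\end{example}

\subsection{Large sets}

The next lemma is our main tool. For fixed $\ell$, and without the variables $\overline{s}$, one could use instead the hardness of colouring rainbow-colourable hypergraphs \cite{GL18}, as is done in \cite{ABB22}. We need $\ell$ to grow with the input, so we give a direct argument. The idea of working with lists of partial assignments comes from \cite{BK22}. The variables $\overline{s}$ will not be used before Section~\ref{sec:single}.

\begin{lemma}
\label{lem:large}
Fix $r\geq1$. Suppose we are given a number $\ell\geq1$ in unary and a 3-CNF formula $\gamma(\overline{w},\overline{s})$ in which the variables $\overline{s}$ occur only positively. In polynomial time we can compute a non-empty set $V$ and a monotone formula $G((\xi_v)_{v\in V},\overline{s})$ with the properties below. Given an assignment $b$ to $\overline{s}$, call $X\subseteq V$ \emph{large} if $G$ holds under $b$ when $\xi_v$ is true exactly for $v\in X$.
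\begin{enumerate}
\item For each assignment $a$ to $\overline{w}$ there is a surjection $\lambda_a\colon V\to[\ell]$, all of whose fibres are large for every $b$ such that $\gamma(a,b)$ holds.
\item If $\gamma(\overline{w},b)$ is unsatisfiable, then any $r$ sets that are large for $b$, not necessarily distinct, have a common element.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V$ consist of the pairs $(W,g)$, where $W$ is a set of at most $r^2$ variables from $\overline{w}$ and $g\colon\{0,1\}^W\to[\ell]$. If $\overline{w}$ has length $n$, then $|V|\leq(n+1)^{r^2}\ell^{2^{r^2}}$.

For a partial assignment $f$ to $\overline{w}$, let $\gamma_f$ be the conjunction of the clauses whose variables from $\overline{w}$ all lie in $\mathrm{dom}(f)$, with the values of $f$ substituted. This is a monotone formula in $\overline{s}$. For $i\in[\ell]$, define
\begin{align*}
G^0_{i,f}&:=\gamma_f\wedge\bigwedge\{\xi_{(W,g)} : (W,g)\in V,\ W\subseteq\mathrm{dom}(f),\ g(f|_W)=i\},\\
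G^{d+1}_{i,f}&:=\bigwedge_{T}\ \bigvee_{f'}\ G^d_{i,f'}.
\end{align*}
Here $T$ ranges over the sets of at most three variables from $\overline{w}$, and $f'$ over the extensions of $f$ to $\mathrm{dom}(f)\cup T$. Put $G:=\bigvee_{i\in[\ell]}G^{r^2+r}_{i,\emptyset}$. The recursion has constant depth and polynomial branching, so $G$ can be computed in polynomial time.

For the first property, put $\lambda_a(W,g):=g(a|_W)$. This is onto, since $g$ may be constant. Suppose that $\gamma(a,b)$ holds. By induction on $d$, the fibre of $i$ makes $G^d_{i,f}$ true for every restriction $f$ of $a$. So this fibre is large.

For the second property, suppose that $\gamma(\overline{w},b)$ is unsatisfiable. Fix $X\subseteq V$ and $i\in[\ell]$, and call $f$ \emph{$d$-good} if $X$ and $b$ make $G^d_{i,f}$ true. Taking $T=\emptyset$ shows that $(d+1)$-good implies $d$-good. An induction on $d$ shows that every restriction of a $d$-good assignment is $d$-good.

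We claim that every $(d+1)$-good $f$ \emph{splits}: there is a variable $w\notin\mathrm{dom}(f)$ such that both extensions of $f$ to $w$ are $d$-good. Otherwise, for each such $w$ exactly one value gives a $d$-good extension. Let $a$ extend $f$ by these values. Take any clause, and let $T$ be its set of variables from $\overline{w}$. Some extension $f'$ of $f$ to $\mathrm{dom}(f)\cup T$ is $d$-good. It agrees with $a$, because its restrictions are $d$-good. Together with $b$ it satisfies the clause, because it is $0$-good. So $\gamma(a,b)$ holds, which is a contradiction.

Suppose that $\emptyset$ is $(r^2+r)$-good. Split it, set one of the two extensions aside, split the other, and continue. After $r-1$ splits we have $r$ assignments that are $r^2$-good and of which any two disagree on some variable. Between them they use $r-1$ variables.

Now let $X_1,\ldots,X_r$ be large, as witnessed by the disjuncts $i_1,\ldots,i_r$ of $G$. Carry out the splitting for each pair $(X_j,i_j)$, and let $W$ be the set of all variables used. Then $|W|\leq r^2$. Each assignment obtained can therefore be extended, one variable at a time, to a $0$-good assignment with domain $W$. So for every $j$ at least $r$ members of $\{0,1\}^W$ are $0$-good for $(X_j,i_j)$. Choose one such $f_j$ for each $j$, so that $f_1,\ldots,f_r$ are distinct. Then choose $g$ with $g(f_j)=i_j$ for all $j$. By the definition of $0$-good, $(W,g)$ lies in every $X_j$.
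\end{proof}

\subsection{The dichotomy}

\begin{lemma}
\label{lem:hard}
If the template $(\sA,\sB)$ has a break, then xSAT reduces to $\PMC(\sA,\sB)$. The reduction depends only on the signature and the break.
\end{lemma}
\begin{proof}
Let the prefix of the break be $\pQ=Q_1z_1\ldots Q_mz_m$. By repeating matrices we may assume $p=q$. Put $r:=2^{|\At(\pQ)|}$, and let $(\gamma^\exists,\gamma^\forall)$ be an instance of xSAT.

For $t=1,\ldots,m$ in turn, define the set of \emph{labels}
\[
L_t:=[p]\times\prod_{s<t,\ Q_s\neq Q_t}V_s.
\]
Apply Lemma~\ref{lem:large} to $\gamma^{Q_t}$, with $\ell=|L_t|$ and no variables $\overline{s}$, to obtain $V_t$ and $G_t$. We identify $[\ell]$ with $L_t$. Let $H_t$ be $G_t$ if $Q_t=\exists$, and the dual of $G_t$ if $Q_t=\forall$. In the latter case, $X\subseteq V_t$ makes $H_t$ true iff $V_t\setminus X$ is not large.

Form the prefix $\pQ^*$ by replacing each $Q_tz_t$ with a block of quantifiers $Q_tz_{t,v}$, one for each $v\in V_t$. For each atom $\rho\in\At(\pQ)$ and each $(v_1,\ldots,v_t)\in V_1\times\cdots\times V_t$, define a matrix over $\pQ^*$ by downward induction on $t$:
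\begin{align*}
\rho[v_1,\ldots,v_m]&:=\rho(z_{1,v_1},\ldots,z_{m,v_m}),\\
\rho[v_1,\ldots,v_{t-1}]&:=H_t\big((\rho[v_1,\ldots,v_{t-1},v])_{v\in V_t}\big).
\end{align*}
Let $\rho^*$ be the matrix reached at the empty tuple. For a matrix $\theta$ over $\pQ$, obtain $\theta^*$ by replacing each atom $\rho$ with $\rho^*$. The reduction outputs
\[
\Phi:=\pQ^*\,(\alpha_1^*\wedge\cdots\wedge\alpha_p^*).
\]
Since $m$, $p$ and $r$ are constants, this takes polynomial time.

(Yes-instances.) Suppose that $\gamma^\exists$ is satisfiable and $\gamma^\forall$ is not. For each existential $t$, Lemma~\ref{lem:large} gives a surjection $\lambda_t\colon V_t\to L_t$ with large fibres. For each $i\in[p]$, fix Skolem functions $f_{i,t}$ for $\pQ\,\alpha_i$ on $\sA$. Existential plays on $\sA$ as follows. If $\lambda_t(v)=(i,(v_s)_s)$, where $s$ runs over the universal positions before $t$, she sets
\[
z_{t,v}:=f_{i,t}\big((z_{s,v_s})_s\big).
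\]
In particular, variables of one block that have the same label receive the same value.

Fix a play that follows this strategy, and fix $i\in[p]$. For $\overline{v}=(v_1,\ldots,v_t)$, let $D(\overline{v})$ be the set of $\rho\in\At(\pQ)$ for which $\rho[\overline{v}]$ is true in this play. Call $\overline{v}$ a \emph{thread} if, for every existential $t'\leq t$, the label of $v_{t'}$ consists of $i$ and the entries of $\overline{v}$ at the universal positions before $t'$. We prove that $D(\overline{v})$ satisfies $\alpha_i$ for every thread $\overline{v}$, by downward induction on its length.

If $\overline{v}$ has length $m$, then the values of $z_{1,v_1},\ldots,z_{m,v_m}$ form a play on $\pQ$ that follows the functions $f_{i,t}$. Its outcome is $D(\overline{v})$, which therefore satisfies $\alpha_i$. Now let $\overline{v}$ be a thread of length $t-1$.

Suppose that $Q_t=\exists$. The elements $v$ for which $(\overline{v},v)$ is a thread form one fibre of $\lambda_t$, which is large and non-empty. The truth of $\rho[\overline{v},v]$ depends on $v$ only through the value of $z_{t,v}$, and this value is constant on the fibre. So $D(\overline{v},v)$ is the same set $D$ throughout the fibre, and $D$ satisfies $\alpha_i$ by the inductive hypothesis. The fibre makes $H_t$ true, so $D\subseteq D(\overline{v})$.

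Suppose that $Q_t=\forall$. Then $(\overline{v},v)$ is a thread for every $v\in V_t$. Colour $v$ by $D(\overline{v},v)$. There are at most $r$ non-empty colour classes, and their complements have no common element. Since $\gamma^\forall$ is unsatisfiable, one of these complements is not large. The corresponding class makes $H_t$ true. Its colour $D$ satisfies $\alpha_i$ by the inductive hypothesis, and again $D\subseteq D(\overline{v})$.

In both cases $D(\overline{v})$ satisfies $\alpha_i$ by monotonicity, which completes the induction. For the empty thread, this says that $\alpha_i^*$ is true in the play. As $i$ was arbitrary, $\Phi$ is true on $\sA$.

(No-instances.) Of the break, the preceding argument used only that each $\pQ\,\alpha_i$ is true on $\sA$. Apply it to $\overline{\sB}$, the duals of the sentences $\pQ\,\beta_j$, and the pair $(\gamma^\forall,\gamma^\exists)$. This leaves $L_t$, $V_t$ and $G_t$ unchanged, and it dualises $\pQ^*$ and every $H_t$. We conclude that $\pQ^*(\beta_1^*\vee\cdots\vee\beta_p^*)$ is false on $\sB$. Tautologies are preserved by substitution, so $\bigwedge_i\alpha_i^*$ implies $\bigvee_j\beta_j^*$. Hence $\Phi$ is false on $\sB$.
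\end{proof}

We turn to the tractable side. As in \cite{BKMMW24}, the algorithm looks up each atom in a finite table. Under a promise the table is no longer determined by the quantified atoms, and we find it with Ramsey's theorem.

\begin{lemma}
\label{lem:easy}
If the template $(\sA,\sB)$ has no break, then $\PMC(\sA,\sB)$ is in Logspace.
\end{lemma}
\begin{proof}
Let $\pQ_n:=\forall x_1\exists y_1\ldots\forall x_n\exists y_n$. In logarithmic space, an input can be put in the form $\pQ_n\theta$ for some $n$ and some matrix $\theta$.

Up to equivalence there are finitely many matrices over $\pQ_n$. Those that give yes-instances and those that give no-instances do not form a break. So there is $D_n\subseteq\At(\pQ_n)$ that satisfies all of the former and none of the latter.

The \emph{support} of an atom is the set of indices of its variables. Its \emph{shape} is the atom obtained by renumbering the support as $1,2,\ldots$ in increasing order. There are finitely many shapes. A \emph{table} is a set of shapes. It \emph{accepts} $\pQ_n\theta$ if the set of atoms whose shape is in the table satisfies $\theta$. It is \emph{correct for $n$} if, among the inputs with prefix $\pQ_n$, it accepts all yes-instances and no no-instance.

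Fix $n$, let $k$ be the maximum arity, and let $N$ be large. Colour each subset of $[N]$ of size at most $k$ by the set of shapes of the atoms in $D_N$ with that support. By Ramsey's theorem there is $I\subseteq[N]$ of size $n$ in which subsets of equal size have equal colour. The union of these colours is a table that is correct for $n$. Indeed, we may rename the indices of $\pQ_n\theta$ to those of $I$, in order, and add the other quantifiers of $\pQ_N$ as dummies. This changes neither the truth of the sentence nor the shape of any atom.

Adding dummy quantifiers also shows that a table correct for $n$ is correct for all smaller values. There are finitely many tables, so one of them is correct for every $n$. Deciding whether it accepts an input amounts to evaluating a Boolean formula, which is in Logspace \cite{Buss87}.
\end{proof}

Lemmas~\ref{lem:xsat}, \ref{lem:hard} and \ref{lem:easy} together prove our main result.

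\begin{theorem}
\label{thm:main}
Let $(\sA,\sB)$ be a template of finite relational signature, with arbitrary domains.
\begin{itemize}
\item If it has no break, then $\PMC(\sA,\sB)$ is in Logspace.
\item If it has a break, then $\PMC(\sA,\sB)$ is hard for $\Both$, and is \NP-hard under Turing reductions.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor:theories}
Let $T$ be a consistent first-order theory in a finite relational signature. The problem of separating the positive equality-free sentences provable from $T$ from those refutable from $T$ is either in Logspace or \NP-hard under Turing reductions.
\end{corollary}
\begin{proof}
Define breaks as before, with each $\pQ\,\alpha_i$ provable and each $\pQ\,\beta_j$ refutable. If there is no break, the proof of Lemma~\ref{lem:easy} applies unchanged. If there is one, it is a break of $(\sC,\sC)$ for every model $\sC$ of $T$. The reduction of Lemma~\ref{lem:hard} then sends yes-instances to sentences true in all models of $T$, and no-instances to sentences false in all of them.
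\end{proof}

\subsection{Breaking a single connective}
\label{sec:single}

The special kinds of break give stronger lower bounds. The gadgets of \cite{BKMMW24} do not apply directly, since under a promise a break with many conjuncts cannot be shortened to one with two by the usual induction.

\begin{lemma}
\label{lem:guess}
Let $(\sA,\sB)$ have an $\wedge$-break. From a 3-CNF formula $\gamma(\overline{w},\overline{s})$ that is positive in $\overline{s}$, we can compute in polynomial time a sentence $\Gamma(\overline{s})$, with propositional placeholders $\overline{s}$, such that for every assignment $b$:
\begin{itemize}
\item if $\gamma(\overline{w},b)$ is satisfiable, then $\Gamma(b)$ is true on $\sA$;
\item otherwise, $\Gamma(b)$ is false on $\sB$.
\end{itemize}
\end{lemma}
\begin{proof}
In an $\wedge$-break, each $\pQ\,\alpha_i$ is true on $\sA$ and $\pQ\bigwedge_i\alpha_i$ is false on $\sB$. Apply Lemma~\ref{lem:large} with $r=\ell=p$. For each $v\in V$, take copies $\pQ^v,\alpha^v_1,\ldots,\alpha^v_p$ on new variables. Let $\Gamma$ consist of all the prefixes $\pQ^v$, one after another, followed by $\bigwedge_{i\in[p]}G((\alpha_i^v)_{v\in V},\overline{s})$.

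If $\gamma(a,b)$ holds, Existential wins on $\sA$ by satisfying $\alpha^v_{\lambda_a(v)}$ in each copy $v$. On $\sB$, Universal can falsify $\bigwedge_i\alpha_i^v$ in every copy. The $p$ sets $\{v:\alpha_i^v\text{ is true}\}$ then have no common element. If $\gamma(\overline{w},b)$ is unsatisfiable, one of them is not large, and he wins.
\end{proof}

For \Pspace-hardness, we regard a break as a channel that turns each symbol of $[k]$ into some different symbol. This channel admits list decoding by perfect hashing \cite{Elias88}. We need the following explicit version.

\begin{lemma}
\label{lem:code}
Fix $k\geq2$. For every $N$ there are a set $J$ and a map $\enc\colon\{0,1\}^N\to[k]^J$, computable in time polynomial in $N$, with the following property. For each $y\in[k]^J$, the \emph{list} of strings $\mu$ such that $\enc(\mu)$ differs from $y$ in every coordinate has fewer than $k$ members, and it can be computed in polynomial time.
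\end{lemma}
\begin{proof}
Let $J$ consist of the pairs $(W,g)$ with $W\subseteq[N]$, $|W|<k$ and $g\colon\{0,1\}^W\to[k]$. Put $\enc(\mu)_{(W,g)}:=g(\mu|_W)$. Let $K_j$ be the set of $\mu\in\{0,1\}^j$ such that $g(\mu|_W)\neq y_{(W,g)}$ whenever $W\subseteq[j]$.

Any $k$ distinct strings have distinct restrictions to some set $W$ of fewer than $k$ positions. Some $g$ maps these restrictions onto $[k]$, so one of them goes to $y_{(W,g)}$. Hence $|K_j|<k$. Each member of $K_{j+1}$ extends a member of $K_j$, so we can compute $K_0,\ldots,K_N$ in turn.
\end{proof}

The players will use this code to exchange growing partial strategies. This device is borrowed from list decoding for interactive communication \cite{BE17,GH14}.

\begin{lemma}
\label{lem:pspace}
If $(\sA,\sB)$ has an $\wedge$-break and a $\vee$-break, then $\PMC(\sA,\sB)$ is \Pspace-hard.
\end{lemma}
\begin{proof}
By repeating matrices, assume that the $\wedge$-break has $\alpha_1,\ldots,\alpha_k$ and the $\vee$-break has $\beta_1,\ldots,\beta_k$, for the same $k\geq2$. An \emph{$\exists$-box} $c$ is a copy of the prefix of the $\wedge$-break on new variables, together with copies $\chi_{c,i}$ of the $\alpha_i$. A \emph{$\forall$-box} is made in the same way from the $\vee$-break and the $\beta_i$.

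On $\sA$, Existential can play each box $c$ so that $\chi_{c,e_c}$ is true for some $e_c\in[k]$. She chooses $e_c$ in an $\exists$-box, and reads it off afterwards in a $\forall$-box. On $\sB$, Universal can play each box so that $\chi_{c,u_c}$ is false for some $u_c\in[k]$. He chooses $u_c$ in a $\forall$-box, and reads it off afterwards in an $\exists$-box.

We reduce from the truth of a quantified Boolean formula with $n$ variables and quantifier-free part $\theta$. A \emph{node} is a binary string of length $t<n$. Its \emph{level} is $t$, and this level belongs to the player who owns variable $t+1$. A \emph{plan} for a player assigns bits to at most $kn$ of that player's nodes. We write plans as binary strings of a fixed polynomial length $N$. For a plan $S$, let $S_{<t}$ be its restriction to the levels below $t$. Given plans $S$ for Existential and $T$ for Universal, let $\pi(S,T)$ be the string obtained from the empty string by appending the bits that they prescribe for as long as possible.

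Take $J$ and $\enc$ from Lemma~\ref{lem:code}. There are rounds $t=0,\ldots,n$. Each consists of $\exists$-boxes indexed by $J$, followed by $\forall$-boxes indexed by $J$. For a vector $e=(e_c)_c$ over all boxes, let $K_t(e)$ be the set of Universal's plans in the list of the word that $e$ spells on the $\forall$-boxes of round $t$. Call $e$ \emph{convincing} if Existential has a plan $S$ such that:
\begin{enumerate}
\item for every $t\leq n$, the vector $e$ spells $\enc(S_{<t})$ on the $\exists$-boxes of round $t$;
\item if level $t$ is hers, $T\in K_t(e)$ and $\pi(S_{<t},T)$ has length $t$, then $S$ is defined on this node;
\item if $T\in K_n(e)$ and $\pi(S,T)$ has length $n$, then this string satisfies $\theta$.
\end{enumerate}
This is an \NP\ property of $e$ and the input. By the Cook--Levin theorem, we can compute a 3-CNF formula whose solutions describe the convincing vectors, with a variable $w_{c,i}$ expressing $e_c=i$. Add the clauses $\neg w_{c,i}\vee s_{c,i}$ to obtain $\gamma(\overline{w},\overline{s})$. Then $\gamma(\overline{w},b)$ is satisfiable iff there is a convincing $e$ such that $b$ makes every $s_{c,e_c}$ true. Take $\Gamma$ from Lemma~\ref{lem:guess}. The output consists of the prefixes of all boxes, in order, followed by $\Gamma$ with $\chi_{c,i}$ in place of $s_{c,i}$.

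(Yes-instances.) Fix a winning strategy for Existential in the Boolean formula. She starts with the empty plan, and in each round she spells the encoding of her current plan on the $\exists$-boxes. After round $t$, if level $t$ is hers, she defines her plan on the nodes required by Condition~2, using her winning strategy. This adds fewer than $k$ nodes. Conditions~1 and~2 hold by construction, and Condition~3 holds because her plan is part of a winning strategy. So her vector $e$ is convincing. All $\chi_{c,e_c}$ are true, and by Lemma~\ref{lem:guess} she wins on $\sA$.

(No-instances.) Fix a winning strategy for Universal in the Boolean formula. On $\sB$, he builds a plan $T$ in the symmetric way. Thus $u$ spells $\enc(T_{<t})$ on the $\forall$-boxes of round $t$. If level $t$ is his, he then takes the list of the word that $u$ spells on the $\exists$-boxes of that round. For each plan $S'$ of Existential in this list such that $\pi(S',T_{<t})$ has length $t$, he defines $T$ on that node by his winning strategy.

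Suppose that at the end there is a convincing $e$, with plan $S$, such that every $\chi_{c,e_c}$ is true. Then $e_c\neq u_c$ for all $c$. So, in every round $t$, the plan $S_{<t}$ is in his list and $T_{<t}\in K_t(e)$. By induction, $\pi(S_{<t},T_{<t})$ has length $t$ for all $t\leq n$: the step follows from Condition~2 at her levels, and from his procedure at his levels. By Condition~3, $\pi(S,T)$ satisfies $\theta$. But this string follows his winning strategy, which is a contradiction. Hence no such $e$ exists, and by Lemma~\ref{lem:guess} he wins on $\sB$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $(\sA,\sB)$ be a template of finite relational signature, with arbitrary domains. Then $\PMC(\sA,\sB)$ is \NP-hard if there is an $\wedge$-break, \coNP-hard if there is a $\vee$-break, and \Pspace-hard if there are both.
\end{theorem}
\begin{proof}
The first case is Lemma~\ref{lem:guess} with no variables $\overline{s}$. The second follows by duality, and the third is Lemma~\ref{lem:pspace}.
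\end{proof}

\section{Upper bounds}
\label{sec:upper}

For a finite relational signature $\tau$, the \emph{random $\tau$-structure} is the countable structure with the \emph{extension property}: every one-point extension of a finite (possibly empty) substructure is realised in it. Call a structure \emph{basic} if it is finite, is $(\mathbb{Q};<)$, or is a random $\tau$-structure. A \emph{first-order reduct} of $\sM$ has the same domain as $\sM$, and relations that are first-order definable in $\sM$ without parameters.

The first-order reducts of $(\mathbb{Q};<)$ are the temporal languages, which include the equality languages. In the random structure with one binary relation $F$, the formula $x\neq y\wedge F(x,y)\wedge F(y,x)$ defines the Random Graph. So all first-order reducts of the Random Graph are covered. We use two standard facts: a basic structure has finitely many orbits of $n$-tuples for each $n$, and the infinite ones have quantifier elimination.

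Until Theorem~\ref{thm:five}, let $(\sA,\sB)$ be a template with no $\vee$-break, where $\sA$ is a first-order reduct of a basic structure $\sM$. Call a play on $\sA$, with prefix $\pQ$ and outcome $X$, \emph{safe} if $\pQ\bigwedge X$ is true on $\sB$. Every subsequence of a safe play is safe. A safe play stays safe if we insert an existential move that repeats an earlier element, because Existential can make the same repetition on $\sB$.

Suppose that Universal has a strategy on $\sA$ all of whose plays are safe, and that a nondeterministic polynomial-time procedure generates exactly its possible outcomes for a given prefix. Then $\PMC(\sA,\sB)$ is in \NP: we accept $\pQ\,\theta$ if one of these outcomes satisfies $\theta$. If the sentence is true on $\sA$, Existential beats the strategy, so we accept. If we accept, the sentence is true on $\sB$ by safety. We shall extract such a strategy from one infinite play.

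\begin{lemma}
\label{lem:infinite-play}
There is an infinite play $\Omega$ on $\sA$, with alternating marks, in which Existential plays every element infinitely often and every finite subsequence is safe.
\end{lemma}
\begin{proof}
For a prefix $\pQ$, let $\alpha$ be the disjunction of those conjunctions $\bigwedge X$, with $X\subseteq\At(\pQ)$, for which $\pQ\bigwedge X$ is false on $\sB$. There is no $\vee$-break, so $\pQ\,\alpha$ is false on $\sA$. Hence Universal can force a safe play on $\pQ$.

Call a finite alternating play \emph{$n$-safe} if Universal can ensure that it is safe after $n$ further alternating moves. Note that $(n+1)$-safe implies $n$-safe. Call a play \emph{secure} if it is $n$-safe for all $n$. The empty play is secure, and any move of Existential keeps a play secure. If Universal is to move in a secure play, then for every $n$ he has a move that makes it $n$-safe. This property is invariant under automorphisms of $\sM$, and the extended plays fall into finitely many orbits. So one move works for all $n$. Let him always make such a move, while she lists every element infinitely often.
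\end{proof}

\subsection{The finite case}

\begin{lemma}
\label{lem:constant}
If Universal plays some element $c$ infinitely often in $\Omega$, then $\PMC(\sA,\sB)$ is in \NP. In particular, this holds when $\sM$ is finite.
\end{lemma}
\begin{proof}
Let Universal always play $c$. Each resulting play is a subsequence of $\Omega$, so it is safe. If $\sM$ is finite, we generate the outcomes by guessing Existential's moves. Otherwise we guess the quantifier-free type in $\sM$ of her moves over $c$, which determines the outcome by quantifier elimination.
\end{proof}

\subsection{Equality and temporal languages}

\begin{lemma}
\label{lem:temporal}
If $\sM=(\mathbb{Q};<)$, then $\PMC(\sA,\sB)$ is in \NP.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:constant}, we may assume that Universal's moves in $\Omega$ contain a strictly monotone infinite subsequence. By symmetry, let it be $u_1<u_2<\cdots$. The set $I$ of rationals that lie below some $u_j$ is a dense order without endpoints.

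Let Universal always play above all earlier elements. Every resulting play is order-isomorphic to a subsequence of $\Omega$ that lies in $I$. We build this subsequence from left to right, matching her moves by suitable elements of $I$ and his moves by sufficiently late $u_j$. So every such play is safe. We generate the outcomes by guessing the position of each of her moves in the order.
\end{proof}

\subsection{The Random Graph and other random structures}

Here we make Universal's moves canonical by a Ramsey argument, in the manner of \cite{BP11}. We use the following theorem of Ne\v{s}et\v{r}il and R\"odl \cite{NR77} and Abramson and Harrington \cite{AH78}. Given finite linearly ordered structures $\sS_0$ and $\sS$ over a finite relational signature, and a finite set of colours, there is a finite linearly ordered structure $\sS'$ such that every colouring of the copies of $\sS_0$ in $\sS'$ is constant within some copy of $\sS$.

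\begin{lemma}
\label{lem:random}
If $\sM$ is a random $\tau$-structure, then $\PMC(\sA,\sB)$ is in \NP.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:constant}, we may assume that Universal plays no element infinitely often in $\Omega$.

A \emph{script} is a finite linearly ordered $\tau$-structure whose points are marked $\exists$ or $\forall$. A \emph{realisation} of a script $\sS$ is an injection $h$ from $\sS$ to $\sM$ with two properties. First, the images of the points, in order and with their marks, form a safe play. Second, $h$ preserves the relations of $\tau$ and their complements on every tuple whose greatest point is marked $\exists$. The restriction of a realisation to a subscript is again a realisation.

Every script has a realisation inside $\Omega$, built from left to right. For an $\exists$-point, take a new element with the required relations, and a later position at which Existential plays it. For a $\forall$-point, take a later move of Universal to an element not yet used.

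Let $k$ be the maximum arity in $\tau$. A \emph{rule} assigns to each script with at most $k$ points, up to isomorphism, a $\tau$-structure on the same points. A realisation $h$ \emph{obeys} the rule if, on each subscript with at most $k$ points, the structure pulled back from $\sM$ along $h$ is the assigned one. Every script $\sS$ has a realisation that obeys some rule. To see this, apply the Ramsey theorem successively for each script $\sS_0$ with at most $k$ points, realise the resulting script, and colour its subscripts by their pulled-back structures.

There are finitely many rules, and any finitely many scripts embed in a common one. So there is a single rule $\kappa$ such that every script $\sS$ has a realisation obeying $\kappa$. Write $\kappa(\sS)$ for the $\tau$-structure pulled back along it. This structure is computable from $\sS$ in polynomial time, and $\kappa$ commutes with passing to subscripts.

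Universal now maintains a script $\sS$. Its points are the distinct elements played so far, ordered and marked according to their first occurrence, and $\sM$ induces $\kappa(\sS)$ on them. When Existential plays a new element, he appends it as an $\exists$-point, and copies from $\sM$ the relations on the tuples that contain it. On his own turn, he appends a $\forall$-point that occurs in no relation of $\tau$, obtaining $\sS'$. By the extension property, he can play a new element so that $\sM$ induces $\kappa(\sS')$.

With Existential's repetitions deleted, any resulting play has the same prefix and outcome as a realisation of the final script. So the play is safe. We generate the outcomes by simulating the strategy, and guessing for each of her moves either an earlier element or the relations on a new point.
\end{proof}

\begin{theorem}
\label{thm:five}
Let $(\sA,\sB)$ be a template in which each of $\sA$ and $\sB$ is a first-order reduct of some basic structure.
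\begin{itemize}
\item If there is no break, then $\PMC(\sA,\sB)$ is in Logspace.
\item If there is a break, but no $\wedge$-break and no $\vee$-break, then it is complete for $\Both$.
\item If there is an $\wedge$-break but no $\vee$-break, then it is \NP-complete.
\item If there is a $\vee$-break but no $\wedge$-break, then it is \coNP-complete.
\item If there are both an $\wedge$-break and a $\vee$-break, then it is \Pspace-complete.
\end{itemize}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:lower} give the first case and all lower bounds. If there is no $\vee$-break, the problem is in \NP\ by Lemmas~\ref{lem:constant}--\ref{lem:random}. If there is no $\wedge$-break, the same lemmas apply to $(\overline{\sB},\overline{\sA})$, so the problem is in \coNP. Finally, $\MC(\sA)$ is a separator, and it is in \Pspace\ because $\sA$ is finite or is a first-order reduct of a finitely bounded homogeneous structure \cite[Lemma~1 and Proposition~2]{BKMMW24}.
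\end{proof}

The second case occurs, by Example~\ref{ex:mixed}. It cannot occur when $\sA=\sB$, so the tetrachotomy holds for all first-order reducts of the Random Graph. The template on $[3]$ singled out in \cite{ABB22,BKMMW24}, where $U_i^{\sA}=\{i\}$ and $U_i^{\sB}=[3]\setminus\{i\}$, falls under the last case. Its two breaks come from $\exists x\bigwedge_iU_i(x)$ and $\forall x\bigvee_iU_i(x)$.

\section{Sandwiches}
\label{sec:sandwich}

A structure $\sC$ is a \emph{sandwich} for $(\sA,\sB)$ if $(\sA,\sC)$ and $(\sC,\sB)$ are templates. In that case, any algorithm for $\MC(\sC)$ solves $\PMC(\sA,\sB)$. One might hope to derive Theorem~\ref{thm:main} from \cite{BKMMW24} by showing that a promise problem is hard whenever all its sandwiches are. We show that this fails.

Let $(V;\to)$ be the random oriented graph, which is defined in the random $\{F\}$-structure by $F(x,y)\wedge\neg F(y,x)$. Define $\sA$ and $\sB$ on $V$ by
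\begin{align*}
S^{\sA}=S^{\sB}&=\{(x,y): x=y\ \text{or}\ x\to y\ \text{or}\ y\to x\},\\
R^{\sA}&=\{(x,y,z): x\neq y\ \text{and}\ x\to z\ \text{and}\ y\to z\},\\
R^{\sB}&=\{(x,y,z): x\neq y\ \text{or}\ x\to z\}.
\end{align*}
Since $R^{\sA}\subseteq R^{\sB}$, this is a template.

\begin{theorem}
\label{thm:sandwich}
For this template, $\PMC(\sA,\sB)$ is in Logspace, while $\MC(\sC)$ is \NP-hard or \coNP-hard for every sandwich $\sC$.
\end{theorem}
\begin{proof}
Fix a prefix. On $\sA$, let Universal always play a new vertex that has no arc to or from an earlier one. Then, if two distinct variables have equal or adjacent values, the later variable is existential. On $\sB$, let Existential always play a new vertex that receives an arc from every earlier one. We claim that every outcome $X$ of the first strategy is contained in every outcome $Y$ of the second.

Let $S(x,y)\in X$. Either $x$ and $y$ are the same variable, or the later of them is existential. In both cases $S(x,y)\in Y$. Now let $R(x,y,z)\in X$, so that the three variables are distinct. If the later of $x$ and $y$ is existential, their values on $\sB$ differ. If it is universal, then $z$ comes after it and is existential, since the two are adjacent on $\sA$. Then $x\to z$ holds on $\sB$. In both cases $R(x,y,z)\in Y$, which proves the claim.

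Suppose that there were a break. For each $i$, Existential beats the first strategy with an outcome $X_i$ that satisfies $\alpha_i$. For each $j$, Universal beats the second with an outcome $Y_j$ that does not satisfy $\beta_j$. By the claim, $\bigcup_iX_i$ satisfies every $\alpha_i$ and no $\beta_j$, a contradiction. So the problem is in Logspace by Lemma~\ref{lem:easy}.

Now let $\sC$ be a sandwich. The sentence $\forall x\forall y\exists z\,(S(x,y)\vee R(x,y,z))$ is true on $\sA$, and hence on $\sC$. The sentence $\forall x\forall y\,S(x,y)$ is false on $\sB$, and hence on $\sC$. If $\forall x\forall y\exists z\,R(x,y,z)$ is also false on $\sC$, then $(\sC,\sC)$ has a $\vee$-break.

Otherwise, both $\exists x\exists z\,R(x,x,z)$ and $\exists x\exists z\,R(z,z,x)$ are true on $\sC$. As $\to$ is asymmetric, $\exists x\exists z\,(R(x,x,z)\wedge R(z,z,x))$ is false on $\sB$, and hence on $\sC$. So $(\sC,\sC)$ has an $\wedge$-break. In either case Theorem~\ref{thm:lower} applies.
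\end{proof}

\section{Final remarks}

Over arbitrary domains, the hard side of the dichotomy admits no general upper bound. For example, $\MC(\sB)$ is undecidable when $\sB$ consists of the graphs of addition and multiplication on $\mathbb{N}$, together with their complements. We have proved matching upper bounds only for first-order reducts of basic structures. The proof of Lemma~\ref{lem:infinite-play} works for any countable $\omega$-categorical structure, but the step from $\Omega$ to an efficient strategy uses the particular form of $\sM$.

The reduction of Lemma~\ref{lem:hard} adds no quantifier alternations to those of the break. Thus every hard template is already hard on sentences with a bounded number of alternations. The degree of the polynomial in that reduction grows very quickly with the size of the break, and it would be interesting to have a more economical family of large sets. Finally, we have not addressed the meta-problem of deciding, from a finite description of an infinite template, whether it has a break.

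\end{document}
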